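# Which Priors in the Robust Bayes Class Are Topic Models?

Claude

*Autonomous unpublished manuscript*

## A: Topic Models and the Range of Posterior Means

In this section we pose the question and summarize the answer.

### A.1 *The question*

There are $V$ words, $D$ documents and $K$ topics, with $2\le K\le V$. Throughout, "stochastic" means column stochastic. The parameters are a stochastic $V\times K$ matrix $B$ of topics $\beta_k$ and a stochastic $K\times D$ matrix $\Theta$ of topic shares $\theta_d$. A corpus $C$ with counts $n_{t,d}$ has likelihood $\prod_{t,d}(B\Theta)_{t,d}^{n_{t,d}}$.

Under the Latent Dirichlet Allocation (LDA) prior $\pi_0$, all columns are independent, with symmetric laws $\beta_k\sim\text{Dirichlet}(\eta)$ and $\theta_d\sim\text{Dirichlet}(\alpha)$, where $\alpha,\eta>0$. Let $\pi_P$ be the implied law of $P=B\Theta$.

Following Giacomini and Kitagawa (2021), Ke, Montiel Olea and Nesbit (2024, henceforth KMN) vary the prior over the class $\Pi(\pi_P)$ of all priors under which $B\Theta\sim\pi_P$. By their Theorem 2, the posterior mean of a functional $\lambda(B,\Theta)$ ranges over

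$$\Big[\ \mathbb E_{\pi_P}[\underline\lambda^*(P)\mid C],\ \ \mathbb E_{\pi_P}[\overline\lambda^*(P)\mid C]\ \Big],\tag{1}$$

where $\underline\lambda^*(P)$ and $\overline\lambda^*(P)$ are the extreme values of $\lambda$ over the stochastic factorizations of $P$.

The endpoints of (1) are obtained by drawing all the documents first and then choosing topics to fit them. A topic model works in the opposite order. *Which members of $\Pi(\pi_P)$ are topic models, and how much of (1) do they generate?*

**DEFINITION.** A prior is a *topic model* if it is the law of a pair $(\tilde B,\tilde\Theta)$ for which there is a $\sigma$-field $\mathcal F$ such that:

1. $\tilde B$ is $\mathcal F$-measurable;
2. given $\mathcal F$, the columns of $\tilde\Theta$ are independent, with laws $G_1,\dots,G_D$;
3. for each $d$ there is a $d'\ne d$ such that $G_d=G_{d'}$ almost surely.

We write $\Pi^{TM}(\pi_P)$ for the set of topic models in $\Pi(\pi_P)$.

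The $G_d$ may be random, nonparametric and dependent on the topics. The definition covers every model with conditionally i.i.d. documents. It also covers models whose share distribution differs across groups, such as meetings before and after a change in transparency. Without condition 3, every prior would qualify by taking $\mathcal F=\sigma(\tilde B,\tilde\Theta)$.

### A.2 *The answer*

For $B$ of rank $K$, define

$$\mathcal Q(B)\equiv\{Q:\ Q\text{ is an invertible stochastic }K\times K\text{ matrix and }BQ^{-1}\ge0\}.$$

This set indexes the stochastic factorizations $B=(BQ^{-1})Q$ of the topic matrix itself. For $D\ge2K+2$ we prove the following.

- **The class.** The members of $\Pi^{TM}(\pi_P)$ are exactly the laws of $(BQ^{-1},Q\Theta)$, where $(B,\Theta)\sim\pi_0$ and $Q\in\mathcal Q(B)$ is chosen without seeing $\Theta$ (Theorem 1). Up to labels, LDA is the only member whose share distributions have full support.
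- **The range.** The range of posterior means over topic models is obtained by factorizing posterior draws of $B$ instead of $P$ (Theorem 2). For divergences between the topic shares of documents, the ordinary LDA estimate is always its upper endpoint.
- **The width.** If $\eta\le1\le\alpha$ and $\eta V$ is much larger than $\alpha D$, this range is narrow for every corpus, up to a logarithmic factor in its size (Theorem 3). In the example of Section G it shrinks to a point while (1) remains $[1/3,1]$.

The application in KMN has $D=148$, so the first two results cover any $K\le73$.

### A.3 *Earlier work*

Berger and Moreno (1994) study independence restrictions on robust Bayes classes in two-parameter models. We know of no earlier description of the topic models in $\Pi(\pi_P)$.

With infinitely many documents, Theorem 1 would follow from uniqueness in de Finetti's theorem. The difficulty is that $D$ is finite, and finitely many draws do not usually determine a mixing distribution. Vandermeulen and Scott (2019) show that $2m$ draws determine an $m$-component mixture among all finite mixtures, and that fewer do not suffice in general. The LDA prior has a continuum of components, yet $2K+2$ draws determine it among all mixtures.

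Identification results for LDA, including Anandkumar et al. (2012), Do et al. (2025) and Nguyen and Ho (2026), hold $B$ fixed and compare one Dirichlet model with another. Here $B$ is random, and the competing model has an arbitrary random share distribution.

## B: $K$ Documents Identify the Distribution of the Topics

In this section we show that every label-invariant polynomial in $B$ has a unique symmetric polynomial unbiased estimator based on $K$ columns of $P$.

Let $\mathcal A$ be the algebra of real polynomials in a $V\times K$ matrix that are invariant under column permutations. For a polynomial $\varphi$ in $j$ vectors of $\mathbb R^V$, define

$$T_j\varphi(B)\equiv\mathbb E\,\varphi(B\theta_1,\dots,B\theta_j),\qquad\theta_d\overset{\text{i.i.d.}}{\sim}\text{Dirichlet}(\alpha).$$

Since the Dirichlet law is symmetric, $T_j\varphi\in\mathcal A$.

**LEMMA 1.** *The map $T_K:\mathcal A\to\mathcal A$ is a bijection.*

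The proof combines the cycle expansion of Dirichlet moments, a version of which is used by Do et al. (2025), with the factorization of meet matrices in Lindström (1969).

PROOF. The homogeneous elements of $\mathcal A$ of degree $r$ form a finite-dimensional space preserved by $T_K$. It is therefore enough to prove surjectivity in each degree $r\ge1$.

THE MOMENT MATRIX: Let $\Theta_K=[\theta_1,\dots,\theta_K]$. Index the rows and columns of its Kronecker power $\Theta_K^{\otimes r}$ by maps $\mathbf k,\mathbf d:\{1,\dots,r\}\to\{1,\dots,K\}$. Let $r_{k,d}$ count the indices $l$ with $\mathbf k(l)=k$ and $\mathbf d(l)=d$, and let $r_d=\sum_kr_{k,d}$. Write $(x)_r=x(x+1)\cdots(x+r-1)$.

The Dirichlet moment formula gives $\mathbb E\,\Theta_K^{\otimes r}=W\Lambda^{-1}$, where $\Lambda$ is diagonal and

$$W_{\mathbf k,\mathbf d}=\prod_{k,d}(\alpha)_{r_{k,d}},\qquad\Lambda_{\mathbf d,\mathbf d}=\prod_d(K\alpha)_{r_d}.$$

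THE RANGE OF $W$: The rising factorial $(\alpha)_q$ is the sum of $\alpha^{\text{cycles}(\tau)}$ over permutations $\tau$ of $q$ objects. Applying this to each cell $(k,d)$ yields

$$W=\sum_\tau\alpha^{\text{cycles}(\tau)}\,v_\tau v_\tau^\top,\qquad v_\tau(\mathbf k)\equiv\mathbf 1\{\mathbf k\text{ is constant on each cycle of }\tau\},$$

where $\tau$ runs over permutations of $\{1,\dots,r\}$. Thus $W$ is positive semidefinite, and its range is the span of the $v_\tau$.

Every set partition is the cycle partition of some $\tau$. By Möbius inversion on the lattice of partitions, the $v_\tau$ span exactly the functions of $\mathbf k$ that depend only on its partition into level sets. These are the functions invariant under relabeling of $\{1,\dots,K\}$. Writing $W^+$ for the Moore–Penrose inverse, we obtain

$$WW^+=\frac1{K!}\sum_SS^{\otimes r},$$

where $S$ runs over the $K\times K$ permutation matrices.

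CONCLUSION: Let $a\in\mathcal A$ be homogeneous of degree $r$, and write $a(B)=L(B^{\otimes r})$ with $L$ linear. Set $\varphi(X)=L(X^{\otimes r}\Lambda W^+)$. Each $S^{\otimes r}$ commutes with $\Lambda$ and fixes the range of $W^+$ pointwise, so $\varphi\in\mathcal A$. Finally,

$$T_K\varphi(B)=L(B^{\otimes r}WW^+)=\frac1{K!}\sum_Sa(BS)=a(B).\qquad\square$$

## C: $K+1$ Documents Characterize LDA

In this section we show that moment restrictions on $K+1$ documents characterize the law $M_B$ of $B\theta$, where $\theta\sim\text{Dirichlet}(\alpha)$.

Let $\mathcal H$ be the space of polynomials $h$ in $K+1$ vectors of $\mathbb R^V$ such that $T_{K+1}h=0$. These are functional-differencing restrictions in the sense of Bonhomme (2012), with $B$ as the fixed effect.

**LEMMA 2.** *Let $M$ be a probability measure on the simplex in $\mathbb R^V$. If $\int h\,dM^{\otimes(K+1)}=0$ for all $h\in\mathcal H$, then $M=M_B$ for a stochastic $V\times K$ matrix $B$. This matrix is unique up to the order of its columns.*

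PROOF. By Lemma 1, the formula

$$\chi(T_K\varphi)\equiv\int\varphi\,dM^{\otimes K},\qquad\varphi\in\mathcal A,$$

defines a linear functional on $\mathcal A$ with $\chi(1)=1$. We will show that $\chi$ is evaluation at a stochastic matrix. The first step is in the spirit of the flat extensions of Curto and Fialkow (1996).

$\chi$ IS MULTIPLICATIVE: Take a polynomial $f$ on $\mathbb R^V$ and $a=T_K\varphi$ with $\varphi\in\mathcal A$. Lemma 1 provides $\psi\in\mathcal A$ such that $T_K\psi=(T_1f)\,a$. Then

$$\varphi(p_1,\dots,p_K)f(p_{K+1})-\psi(p_1,\dots,p_K)\in\mathcal H.$$

Integrating against $M^{\otimes(K+1)}$ gives

$$\chi\big((T_1f)\,a\big)=\chi(a)\int f\,dM.\tag{2}$$

Expanding $\varphi$ in monomials shows that $\mathcal A$ is spanned by the products $(T_1f_1)\cdots(T_1f_K)$. Repeated use of (2) therefore gives $\chi(a'a)=\chi(a')\chi(a)$ for all $a,a'\in\mathcal A$.

$\chi$ IS EVALUATION AT A COMPLEX MATRIX: Suppose the polynomials in $\ker\chi$ have no common complex zero. By Hilbert's Nullstellensatz, $1=\sum_ig_ia_i$ for some $a_i\in\ker\chi$ and complex polynomials $g_i$. After taking real parts of coefficients and averaging over column permutations, we may assume $g_i\in\mathcal A$. Applying $\chi$ gives $1=0$.

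Hence there is a common zero $B\in\mathbb C^{V\times K}$. Since $a-\chi(a)\in\ker\chi$, we have $\chi(a)=a(B)$. Equation (2) with $a=1$ now reads

$$\int f\,dM=\mathbb Ef(B\theta)\quad\text{for every polynomial }f.\tag{3}$$

THE MATRIX IS STOCHASTIC: Fix a word $t$, and let $p(t)\in[0,1]$ denote the corresponding coordinate of $p$. The function

$$F(w)\equiv\int(1-w\,p(t))^{-K\alpha}\,dM(p)$$

is holomorphic on the connected set $\mathbb C\setminus[1,\infty)$. Expanding at $w=0$ and using (3) with the Dirichlet moment formula gives

$$F(w)=\prod_k(1-wB_{t,k})^{-\alpha}\quad\text{for small }|w|.$$

This is the Markov–Krein identity; see Cifarelli and Regazzini (1990). By the identity theorem,

$$\frac{F'(w)}{F(w)}=\sum_{k:\,B_{t,k}\ne0}\frac{-\alpha}{w-1/B_{t,k}}$$

as meromorphic functions on $\mathbb C\setminus[1,\infty)$. The logarithmic derivative of a holomorphic function has no negative residues. Every pole $1/B_{t,k}$ must therefore lie in $[1,\infty)$, so $B$ is real and nonnegative. Taking $f(p)=(\mathbf 1^\top p-1)^2$ in (3) shows that the columns of $B$ sum to one.

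CONCLUSION: By (3), the compactly supported measures $M$ and $M_B$ have the same moments, so they are equal. By Lemma 1, $M_B$ determines $a(B)$ for every $a\in\mathcal A$. These values determine $B$ up to column order. $\square$

## D: Every Topic Model in the Class Is a Garbling of LDA

In this section we characterize $\Pi^{TM}(\pi_P)$. The shares $Q\Theta$ below are a garbling of $\Theta$ in the sense of Blackwell (1953).

**THEOREM 1.** *Let $D\ge2K+2$. A prior belongs to $\Pi^{TM}(\pi_P)$ if and only if it is the law of $(BQ^{-1},Q\Theta)$, where $(B,\Theta)\sim\pi_0$, $Q\in\mathcal Q(B)$ almost surely, and $(B,Q)$ is independent of $\Theta$.*

PROOF. Such a pair is stochastic, has product $B\Theta$, and satisfies the definition with $\mathcal F=\sigma(B,Q)$.

For the converse, let $(\tilde B,\tilde\Theta)$ and $\mathcal F$ be as in the definition, with $\tilde P\equiv\tilde B\tilde\Theta\sim\pi_P$. Let $M_d$ be the law of the column $\tilde P_d$ given $\mathcal F$.

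ALL DOCUMENTS HAVE THE SAME CONDITIONAL LAW: Fix a polynomial $f$ and set $X_d=\int f\,dM_d$. For $d\ne d'$, conditional independence and the exchangeability of $\pi_P$ give

$$\mathbb E[X_dX_{d'}]=\mathbb E_{\pi_P}[f(P_1)f(P_2)].$$

Condition 3 extends this equality to $d=d'$. Hence $\mathbb E(X_d-X_{d'})^2=0$. Letting $f$ range over the monomials, all the $M_d$ almost surely equal one random measure $M$.

THAT LAW IS AN LDA LAW: For $h\in\mathcal H$, use two disjoint blocks of $K+1$ documents:

$$\mathbb E\Big(\int h\,dM^{\otimes(K+1)}\Big)^2=\mathbb E_{\pi_P}\big[h(P_1,\dots,P_{K+1})\,h(P_{K+2},\dots,P_{2K+2})\big]=\mathbb E_{\pi_0}\big[(T_{K+1}h(B))^2\big]=0.$$

Since $\mathcal H$ has a countable basis, $M$ almost surely satisfies the hypothesis of Lemma 2. Thus $M=M_B$ for a unique stochastic $B$ with lexicographically ordered columns. This $B$ is $\mathcal F$-measurable, because an injective Borel map between standard Borel spaces has a Borel inverse. Now shuffle the columns of $B$ by an independent uniform permutation, and add that permutation to $\mathcal F$.

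ITS TOPICS HAVE THE LDA PRIOR: For $a=T_K\varphi\in\mathcal A$,

$$\mathbb E\,a(B)=\mathbb E\,\varphi(\tilde P_1,\dots,\tilde P_K)=\mathbb E_{\pi_0}a(B).$$

By Lemma 1 this covers all invariant polynomials. Both laws are invariant under column permutations, so all their moments agree and the laws coincide. In particular, $B$ has rank $K$ almost surely.

CONCLUSION: Put $\Theta=B^+\tilde P$. Given $\mathcal F$, the columns of $\tilde P$ are i.i.d. $M_B$. Therefore $B\Theta=\tilde P$, and the columns of $\Theta$ are i.i.d. Dirichlet$(\alpha)$ and independent of $\mathcal F$.

The support of $M_B$ is the convex hull of the columns of $B$, while $M$ is carried by the convex hull of the columns of $\tilde B$. Hence $B=\tilde BQ$ for a stochastic $Q$. Since $B$ has rank $K$, so do $\tilde B$ and $Q$. It follows that $Q=\tilde B^+B$ is $\mathcal F$-measurable and belongs to $\mathcal Q(B)$. Finally, $\tilde B\tilde\Theta=\tilde BQ\Theta$ gives $\tilde\Theta=Q\Theta$. $\square$

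The first three steps, apart from the remark on rank, apply to any label-invariant law of $B$. They show that any mixture of the i.i.d. laws $M_B^{\otimes\infty}$ is determined, among all infinitely exchangeable laws, by its first $2K+2$ coordinates.

### D.1 *The usual alternatives are not in the class*

**COROLLARY 1.** *Let $D\ge2K+2$ and $\pi\in\Pi^{TM}(\pi_P)$. Suppose that either (i) the support of $G_1$ almost surely contains every vertex of the simplex, or (ii) $G_1$ is nonrandom. Then $\pi$ is $\pi_0$ up to a relabeling of the topics.*

PROOF. In the proof of Theorem 1, the support of $G_1$ is the convex hull of the columns of $Q$. In case (i), this forces $Q$ to be a permutation matrix.

In case (ii), $Q=Q_0S$ for a fixed $Q_0$ and a random permutation matrix $S$. The set of all products $\tilde BQ_0S$ is closed and has probability one under the Dirichlet prior on $B$. It therefore contains every stochastic matrix, including the one whose top block is $I_K$. Thus $Q_0$ has a nonnegative inverse, and so is a permutation matrix. $\square$

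Case (i) covers LDA with asymmetric or random hyperparameters and logistic-normal share distributions, each combined with any prior on the topics. None of these belongs to $\Pi(\pi_P)$ unless it reproduces $\pi_0$.

### D.2 *The number of documents must grow with $K$*

**Claim:** If $D<K<V$, the conclusions of Corollary 1 and Theorem 1 fail.

PROOF. Use the first $V-1$ rows of $B$ and $P$ as coordinates. Consider Cayley's operator $\Omega=\det(\partial/\partial B_{t,k})_{t,k\le K}$. On a function $\varphi(B\Theta)$, the derivative $\partial/\partial B_{t,k}$ acts as $\sum_d\Theta_{k,d}\,\partial/\partial P_{t,d}$. Since $D<K$, the Cauchy–Binet formula gives $\Omega[\varphi(B\Theta)]=0$.

Let $g\ne0$ be smooth and supported in a small interior ball that is disjoint from its images under nontrivial column permutations. Taking Fourier transforms shows that $\Omega g\neq0$. Add a small multiple of $\Omega g$ to the Dirichlet density of $B$, and keep $\Theta$ as it is.

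Integration by parts shows that the total mass and all moments of $P$ are unchanged. The law of $B$ has changed, even up to labels, so the conclusion of Corollary 1 fails. That conclusion was deduced from the representation in Theorem 1, which therefore fails too. $\square$

For $V>K$, the bound $2K+2$ is thus optimal up to a factor of about two. We have not determined the exact threshold.

## E: The Range of Posterior Means over Topic Models

In this section we derive the counterpart of (1). For $Q\in\mathcal Q(B)$, define

$$\lambda_C(B,Q)\equiv\mathbb E_{\pi_0}\big[\lambda(BQ^{-1},Q\Theta)\mid B,C\big].$$

**THEOREM 2.** *Let $D\ge2K+2$ and let $\lambda$ be continuous. For every corpus, the set of posterior means of $\lambda$ over $\Pi^{TM}(\pi_P)$ is*

$$\Big[\ \mathbb E_{\pi_0}\Big[\min_{Q\in\mathcal Q(B)}\lambda_C(B,Q)\,\Big|\,C\Big],\ \ \mathbb E_{\pi_0}\Big[\max_{Q\in\mathcal Q(B)}\lambda_C(B,Q)\,\Big|\,C\Big]\ \Big].\tag{4}$$

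PROOF. Represent the prior as in Theorem 1. The likelihood depends only on $B\Theta$. After updating, $(B,\Theta)$ therefore has the LDA posterior, the law of $Q$ given $B$ is unchanged, and $Q$ and $\Theta$ remain independent given $B$. The posterior mean of $\lambda$ equals that of $\lambda_C(B,Q)$, which lies in (4).

For $B$ of rank $K$, identify $\mathcal Q(B)$ with the set of stochastic pairs $(\tilde B,Q)$ satisfying $\tilde BQ=B$. This correspondence has nonempty compact values and a closed graph. The objective $\mathbb E_{\pi_0}[\lambda(\tilde B,Q\Theta)\mid B,C]$ is measurable in $B$ and continuous in $(\tilde B,Q)$. Under these conditions there are measurable minimizers and maximizers (Aliprantis and Border, 2006, Theorem 18.19).

By Theorem 1, these selections define topic models that attain the endpoints. Randomizing between them gives every intermediate value. $\square$

Call a measurable $\lambda$ *monotone* if it depends only on $\Theta$ and $\lambda(Q\Theta)\le\lambda(\Theta)$ for every stochastic $Q$. By the data-processing inequality, this includes total variation, Hellinger and Kullback–Leibler divergences between the shares of two documents, or between the average shares of two periods. It also includes the mutual information between documents and topics.

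**COROLLARY 2.** *Let $D\ge2K+2$ and let $\lambda$ be monotone. For every corpus, every $q\in\mathbb R$ and every $\pi\in\Pi^{TM}(\pi_P)$,*

$$\pi(\lambda>q\mid C)\le\pi_0(\lambda>q\mid C).$$

*Hence LDA has the largest posterior mean in the class, and its upper credible bounds are already robust over topic models.*

PROOF. In the posterior coupling used above, $\Theta$ has the LDA posterior, $Q\Theta$ has the posterior under $\pi$, and $\lambda(Q\Theta)\le\lambda(\Theta)$. $\square$

The restriction to topic models matters for every corpus. Take $\lambda=\|\theta_1-\theta_2\|_1/2$ and define

$$R_\varepsilon\equiv(1-\varepsilon)I_K+(\varepsilon/K)\mathbf 1\mathbf 1^\top.\tag{5}$$

Almost every posterior draw has $\Theta>0$ and $\theta_1\ne\theta_2$. For small $\varepsilon$, the pair $(BR_\varepsilon,R_\varepsilon^{-1}\Theta)$ is then another stochastic factorization, and it multiplies $\lambda$ by $1/(1-\varepsilon)$. So the upper endpoint of (1) strictly exceeds that of (4).

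## F: Large $V$ Implies a Tight Range over Topic Models

In this section we bound the length of (4) without any assumption on how the corpus was generated. Measure the distance between two parameter values by the largest $\ell_1$ distance between corresponding columns. The Herfindahl index is not monotone, but it is Lipschitz for this distance.

**THEOREM 3.** *Let $D\ge2K+2$, $\eta\le1\le\alpha$, and $s\equiv\eta V-\alpha D-2K\ge1$. Let $\lambda$ be 1-Lipschitz and invariant to relabeling of the topics. For every corpus with $n$ words in total, the interval (4) has length at most*

$$\frac{324\,K^2\log(V+n)}{\eta\,s}.$$

Both priors in the application of KMN satisfy $\eta\le1\le\alpha$. The bound requires a large vocabulary, and we do not claim that it is informative at their dimensions.

PROOF. Probabilities and expectations refer to the LDA posterior. Put

$$m=V+n,\qquad\gamma=\eta V-\alpha D-1,\qquad\delta(B)=\min_{Q\in\mathcal Q(B)}|\det Q|\in(0,1].$$

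The hypotheses imply $\alpha D\le V$ and $m\ge4K+3$. We will show that $\delta(B)$ is close to one.

A SINGLE MATRIX: Fix an invertible stochastic $Q$. For $x\ge0$, expanding the product and keeping only the terms of the permanent gives

$$\prod_k(Qx)_k\ge|\det Q|\prod_kx_k.\tag{6}$$

The same holds for $Q^\top$. On the event $BQ^{-1}\ge0$, change variables to $(\tilde B,\tilde\Theta)=(BQ^{-1},Q\Theta)$. The likelihood is unchanged, and

$$dB\,d\Theta=|\det Q|^{V-1-D}\,d\tilde B\,d\tilde\Theta.$$

Apply (6) to each row of $\tilde B$ and each column of $\Theta$. Because $\eta\le1\le\alpha$, the prior density at $(B,\Theta)$ is at most $|\det Q|^{(\eta-1)V-(\alpha-1)D}$ times its value at $(\tilde B,\tilde\Theta)$. Adding the exponents yields

$$\Pr\big(Q\in\mathcal Q(B)\big)\le|\det Q|^{\gamma}.\tag{7}$$

A MARGIN: Let $\rho=m^{-4/\eta}$, and let $\mathcal E$ be the event that all entries of $B$ and $\Theta$ are at least $\rho$. Given the latent topic assignments of the words, each entry has a Beta law with first parameter at least $\eta$ and second parameter at most $m$. It therefore stochastically dominates Beta$(\eta,m)$, and falls below $\rho$ with probability at most

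$$\frac{\rho^\eta\,\Gamma(m+\eta)}{\Gamma(1+\eta)\Gamma(m)}\le2(m\rho)^\eta\le2m^{-3}.$$

There are at most $2m^2$ entries, so $\Pr(\mathcal E^c)\le4/m$.

Set $\varepsilon=\rho/(6m^2)$ and let $R=R_\varepsilon$ be as in (5). On $\mathcal E$ we have, entrywise,

$$BR\le(1+\varepsilon/\rho)B,\qquad R^{-1}\Theta\ge(1-\varepsilon/\rho)\Theta.$$

The change of variables $(B,\Theta)\mapsto(BR,R^{-1}\Theta)$ also preserves the likelihood. The two prior densities and the Jacobian each contribute a factor of at most $(1-\varepsilon/\rho)^{-KV}$, and the product of these three factors is at most 2. Hence (7) gives

$$\Pr\big(\mathcal E,\ Q\in\mathcal Q(BR)\big)\le2|\det Q|^\gamma.$$

Measure volume on matrices with fixed column sums by using $K-1$ entries of each column as coordinates. The choice of entries does not matter, and the stochastic matrices have volume at most one. By Fubini's theorem,

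$$\mathbb E\Big[\mathbf 1_{\mathcal E}\int_{\mathcal Q(BR)}|\det Q|^{-\gamma}\,dQ\Big]\le2.\tag{8}$$

FROM ONE MATRIX TO A SET OF POSITIVE VOLUME: Let $Q\in\mathcal Q(B)$ attain $\delta=\delta(B)$, and let $r_i$ be its row sums. Then $\sum_ir_i=K$, and $\prod_ir_i\ge\delta$ by (6). Consider all matrices $H$ with zero column sums and $0\le H_{i,l}\le\varepsilon r_i/K$ for $l\ne i$. Define

$$Q_H\equiv(I-H)QR.$$

The entries in row $i$ of the stochastic matrix $QR$ are at least $\varepsilon r_i/K$, so $Q_H$ is stochastic. The matrix $(I-H)^{-1}=\int_0^\infty e^{-t}e^{tH}dt$ is nonnegative, so

$$BR\,Q_H^{-1}=BQ^{-1}(I-H)^{-1}\ge0.$$

Thus $Q_H\in\mathcal Q(BR)$. The columns of $I-H$ have $\ell_1$ norm at most $1+2\varepsilon$, which gives

$$|\det Q_H|^\gamma\le(1+2\varepsilon)^{K\gamma}\delta^\gamma\le2\delta^\gamma.$$

The map $H\mapsto Q_H$ has Jacobian $|\det QR|^{K-1}$. The matrices $Q_H$ therefore fill a volume

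$$|\det QR|^{K-1}\prod_i(\varepsilon r_i/K)^{K-1}\ \ge\ \Big(\frac{\varepsilon}{2K}\Big)^{K^2}\delta^{2K-2}.$$

Substitute these two bounds in (8). Since $\gamma-2K+2\ge s$ and $2K/\varepsilon\le m^{8/\eta}$,

$$\mathbb E[\mathbf 1_{\mathcal E}\,\delta^{-s}]\le4\,m^{8K^2/\eta}.$$

Let $Y=\mathbf 1_{\mathcal E}\log(1/\delta)$, so that $\mathbb Ee^{sY}\le5m^{8K^2/\eta}$. Jensen's inequality and $s\le m$ give

$$\mathbb E[1-\delta]\le\mathbb EY+\frac4m\le\frac{\log5+8K^2\eta^{-1}\log m+4}{s}\le\frac{9K^2\log m}{\eta s}.\tag{9}$$

CONCLUSION: Let $Q$ be stochastic with columns $q_k$, and let $\sigma(k)$ index a largest entry of $q_k$. Hadamard's inequality gives $|\det Q|^2\le\|q_k\|_2^2\le Q_{\sigma(k),k}$. Therefore

$$\|q_k-e_{\sigma(k)}\|_1\le4(1-|\det Q|).$$

If $\sigma(j)=\sigma(k)$ for some $j\ne k$, then $|\det Q|\le\|q_j-q_k\|_1\le8(1-|\det Q|)$, so $1-|\det Q|\ge1/9$. In either case, $Q$ is within $18(1-|\det Q|)$ of some permutation matrix, column by column.

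For every $Q\in\mathcal Q(B)$, the pair $(BQ^{-1},Q\Theta)$ is consequently within $18(1-\delta)$ of a relabeling of $(B,\Theta)$. The length of (4) is at most $36\,\mathbb E[1-\delta]$, and (9) completes the proof. $\square$

## G: Illustration with Two Topics

In this section we compute both ranges for $K=2$, $\alpha=\eta=1$, $D\ge6$ and $\lambda=\|\theta_1-\theta_2\|_1/2$.

The line through the two topics meets the simplex in a chord, which we identify affinely with $[0,1]$. Let $a<b$ be the positions of the topics and $x_1,\dots,x_D$ those of the documents. Then

$$\lambda=\frac{|x_1-x_2|}{b-a}.$$

Given the line, $(a,b)$ has density proportional to $(b-a)^{V-2}$. This is the Blaschke–Petkantschin formula for two points in dimension $V-1$ (Schneider and Weil, 2008, Section 7.2). Given the topics, the $x_d$ are i.i.d. uniform on $[a,b]$. Hence, given $P$, the density of $(a,b)$ is proportional to

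$$(b-a)^{V-D-2}\quad\text{on }[0,\min_dx_d]\times[\max_dx_d,1].$$

Both ranges attain their lower endpoint by placing the topics at the ends of the chord. The upper endpoint of (1) places them at the two extreme documents. The upper endpoint of (4) is the LDA posterior mean, by Corollary 2.

Now take two word distributions with disjoint supports that together cover the vocabulary. Let the true documents mix them with weights $x_1=1/3$, $x_2=2/3$, and all other $x_d$ in between. For $V=2$ this is the configuration in Appendix D of the supplement to KMN.

As the document lengths grow, the posterior of $P$ concentrates at the truth. The truth is strictly positive and has rank two, so the chord and the positions $x_d$ vary continuously near it. Thus (1) converges to $[1/3,1]$, while (4) converges to $[1/3,u]$ with

$$u=\frac13\cdot\frac{\int_0^{1/3}\int_{2/3}^1(b-a)^{V-D-3}\,db\,da}{\int_0^{1/3}\int_{2/3}^1(b-a)^{V-D-2}\,db\,da}.$$

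Direct integration gives the middle row of the following table, and Laplace's method gives the other two.

| Regime | Upper endpoint, all priors | Upper endpoint, topic models |
|---|---|---|
| $V-D\to-\infty$ | $1$ | $1-o(1)$ |
| $V=D+2$ | $1$ | $\log(27/16)\approx0.52$ |
| $V-D\to+\infty$ | $1$ | $\dfrac13+\dfrac{2+o(1)}{3(V-D)}$ |

The identified set is $[1/3,1]$ in every row. When documents far outnumber words, topic models generate almost all of it. When words far outnumber documents, almost all of the sensitivity in (1) comes from priors that are not topic models.
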